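# Hebbian Cascades Approximate Covariance Norms in One Pass and Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theory for Hebbian principal component algorithms generally needs a stationary input or a gap in the spectrum. We assume neither. An arbitrary sequence of vectors in $\mathbb R^N$, fixed in advance, is read once, and $\Sigma$ is the sum of their outer products. A Lyapunov argument shows that a cascade of Hebbian neurons, each teaching the next, can substitute for repeated multiplication by $\Sigma$. This gives randomized algorithms which approximate the Schatten $q$-norm of $\Sigma$ within a constant factor, for every fixed real $q>1$, in memory $O(N\log N)$, and all its unitarily invariant norms within a factor $O(\log^2N)$ in memory $O(N\log^3N)$. For $C\log^2N\le R\le\sqrt N$, the largest eigenvalue is approximated within a factor $R$ in memory $O(NR^{-2}\log^3N)$, which is optimal up to logarithmic factors. Finally, memory $O(NM\log^7N)$ suffices to find $M$ outputs whose variances are all within a factor $O(\log^2N)$ of those of the principal components. Memory is counted in real numbers, with exact arithmetic.

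**Keywords:** Principal component analysis, Hebbian algorithms, Lyapunov functions, data streams, Schatten norms, mutual information.

## 1 Introduction

Suppose that vectors $x_1,\dots,x_T\in\mathbb R^N$ are presented to a linear network $y=Wx$ with $M$ outputs. Let

$$\Sigma=\sum_{t=1}^Tx_tx_t^\top \tag{1}$$

be their unnormalized covariance matrix, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Principal component analysis (PCA) tells us how much variance $M$ orthonormal weight vectors can capture, namely $\lambda_1+\dots+\lambda_M$, and which weights capture it. The same weights maximize the mutual information of the Gaussian model with input noise variance $\sigma^2$,

$$I(W)=\tfrac12\ln\det(W\Sigma W^\top)-\tfrac12\ln\det(\sigma^2WW^\top). \tag{2}$$

Hebbian rules such as that of Oja (1982) are attractive because they see each input once and never store the $N^2$ entries of $\Sigma$. Plumbley (1995) turned (2) into a Lyapunov function, and proved that a whole class of these rules reaches the principal subspace from almost every starting point. His theorem concerns the averaged differential equation, so it presumes a stationary input. We ask what a small Hebbian network can learn when nothing is assumed about the inputs or their order.

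Two lines of work bear on this question. The first seeks eigenvectors. Frequent Directions (Ghashami, Liberty, Phillips & Woodruff, 2016) uses memory $O(NM)$ and has error of order $M^{-1}\sum_{j>M}\lambda_j$, which may exceed $\lambda_1$. Price and Xun (2024) proved that Oja's rule finds the first eigenvector of any stream for which $\lambda_1/\lambda_2\ge C\log N\log T$, and Kacham and Woodruff (2024) relaxed this to $C\log^2N$. Without a gap, Buzaglo, Garber, Hazan and Shamir (2026) show that a random learning rate makes the accumulated output variance of Oja's neuron nearly as large as $\lambda_1$ on bounded inputs. It can also be much larger, so it does not estimate $\lambda_1$.

The second line estimates matrix norms by linear sketches. Sketching $\Sigma$ gives $\lambda_1$ within a factor $R$ in memory about $N^2/R^4$ (Andoni & Nguyen, 2013), and this is optimal for linear sketches of general matrices (Li & Woodruff, 2016). For integer $q\ge2$, the Schatten norm $\|\Sigma\|_q=(\sum_j\lambda_j^q)^{1/q}$ can be estimated accurately in memory $O(N^{2-4/q})$ (Li, Nguyen & Woodruff, 2014). Braverman et al. (2018) obtain much smaller memory with several passes or with sparse data. For non-integer $q$ we know of no earlier constant-factor algorithm that handles general streams in one pass with memory $N^{2-\Omega(1)}$.

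In this article we obtain the following, in one pass over any stream fixed in advance:

- a) $\|\Sigma\|_q$ within a constant factor, for every fixed real $q>1$, in nearly linear memory (section 4.1);
- b) the captured variance $\lambda_1+\dots+\lambda_M$ for all $M$ at once, within a factor $O(\log^2N)$, in nearly linear memory (section 4.2);
- c) $\lambda_1$ within a factor $R\ge C\log^2N$, in memory $1+N/R^2$ up to logarithms, which is the square root of the sketching bound and matches a known lower bound (section 4.3); and
- d) weights $W$ which lose at most $\ln\ln N+O(1)$ nats of (2) per output, in memory $NM$ up to logarithms (section 5).

All four rest on one inequality, Theorem 3.2. The proofs are collected in the Appendix.

## 2 The Triangular Matrix Approach

Throughout, $N\ge4$, and $C,c$ denote positive absolute constants which may change from line to line. The stream does not depend on the algorithm's random choices, and inputs are never deleted. Neither its length nor its scale is known beforehand. *Memory* is the number of real numbers kept between inputs. An estimate $\hat a$ is *within a factor $R$* of $a$ if $a\le\hat a\le Ra$.

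We write $s_1(A)\ge s_2(A)\ge\cdots$ for the singular values of $A$, $\|A\|$ for the largest, and $\|A\|_q$ for their $\ell_q$ norm. In particular $\|A\|_2$ is the Frobenius norm.

Let $X$ be the $T\times N$ matrix with rows $x_t^\top$, so that $\Sigma=X^\top X$. Define the $T\times T$ lower triangular matrix $L$ by

$$L_{ts}=x_t^\top x_s\quad(s<t),\qquad L_{tt}=\tfrac12|x_t|^2 .$$

Then

$$L+L^\top=XX^\top\succeq0, \tag{3}$$

and $XX^\top$ has the same nonzero eigenvalues as $\Sigma$. Multiplying a sequence by $XX^\top$ requires future inputs. Multiplying it by $L$ requires only one neuron.

A *Hebbian neuron* starts with $w_0=0$, receives a scalar teaching signal $d_t$ along with $x_t$, and computes

$$w_t=w_{t-1}+d_tx_t,\qquad y_t=\tfrac12(w_{t-1}+w_t)^\top x_t. \tag{4}$$

Regarded as vectors in $\mathbb R^T$, its output and teaching signal satisfy $y=Ld$.

An *error-correcting neuron* with learning rate $\eta>0$ is taught by its own error:

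$$w_t=w_{t-1}+\eta(d_t-y_t)x_t,\qquad y_t=\tfrac12(w_{t-1}+w_t)^\top x_t. \tag{5}$$

This is a midpoint form of the least mean squares rule. Explicitly, $y_t=(w_{t-1}^\top x_t+c_td_t)/(1+c_t)$ with $c_t=\eta|x_t|^2/2$. Since $y=\eta L(d-y)$, we have

$$y=Fd,\qquad F=\eta L(I_T+\eta L)^{-1}. \tag{6}$$

A *cascade of depth $n$* consists of $n$ neurons which all see $x_t$, the output of each being the teaching signal of the next at the same time step. It applies $L^n$ or $F^n$ in one pass, with memory $nN$.

A classical theorem of Macaev shows that $L$ is not much larger than $\Sigma$.

**Lemma 2.1** *For every stream, every $1<q<\infty$ and every $1\le k\le N$,*

$$\|L\|_q\le\frac{Cq^2}{q-1}\|\Sigma\|_q,\qquad \sum_{j\le k}s_j(L)\le C\log N\sum_{j\le k}\lambda_j .$$

**Proof** See Appendix.

The opposite direction is the difficult one. The powers of a large triangular matrix can vanish, so we must rule out a cascade falling silent on a stream with large eigenvalues.

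## 3 A Lyapunov Function for the Cascade

We let depth in the cascade play the part usually played by time. The squared length of a sequence is then a Lyapunov function for the adjoint iteration $v\mapsto F^\top v$, and its decrease controls the error made by each neuron.

**Lemma 3.1** *For every stream, every $\eta>0$ and every $v\in\mathbb R^T$,*

$$|v|^2-|F^\top v|^2\ge\eta\,|X^\top(I_T-F)^\top v|^2. \tag{7}$$

*Consequently $\|F\|\le1$, and $\|X-F^nX\|^2\le n/\eta$ for all $n\ge1$.*

**Proof** See Appendix.

Thus any linear function of the input passes through the cascade with a loss that depends only on the depth and the learning rate. Components with large variance therefore survive.

**Theorem 3.2** *For every stream, every $n\ge1$ and every $j\le N$,*

$$s_j(F^n)\ge\tfrac12\quad\text{whenever }\lambda_j\ge4n/\eta, \tag{8}$$

*and*

$$s_j(L^n)\ge\frac12\Big(\frac{\lambda_j}{4n}\Big)^n. \tag{9}$$

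**Proof** See Appendix.

In this sense, one pass through $n$ neurons does the work of $n$ steps of the power method, at the cost of a factor $O(n)$ per step.

For one neuron, Lemma 3.1 is a form of the energy inequality of Hassibi, Sayed and Kailath (1996). For $j=1$, (9) belongs to the family of Landau–Kolmogorov inequalities for dissipative operators (Kato, 1971; Chernoff, 1979). We need the version for every singular value, together with Lemma 2.1.

## 4 Estimating Norms of the Covariance

### 4.1 Schatten Norms

If the first neuron of a cascade is taught by white noise, the last has expected output energy $\|F^n\|_2^2$. By (8), each eigenvalue above $4n/\eta$ contributes at least $1/4$ to this energy. A bank of cascades with geometrically spaced learning rates therefore counts eigenvalues, roughly, at every scale.

**Theorem 4.1** *Let $1<q<\infty$ and $0<\delta<1$. There is a one-pass algorithm with memory $O(qN\log(qN)\log(2/\delta))$ which, on every stream, estimates $\|\Sigma\|_q$ within a factor $Cq^3/(q-1)$ with probability at least $1-\delta$.*

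**Proof** See Appendix.

Equivalently, for every fixed real $p>2$, the Schatten $p$-norm of a matrix arriving row by row can be approximated within a constant factor in memory $O(N\log N)$.

### 4.2 Captured Variance

Deeper cascades separate the scales more sharply, and a single bank then serves for all norms.

**Theorem 4.2** *There is a one-pass algorithm with memory $O(N\log^3N)$ which, on every stream, with probability at least $1-1/N$, returns numbers $\hat\lambda_1\ge\dots\ge\hat\lambda_N$ such that*

$$\hat\lambda_j\ge\lambda_j\quad\text{for all }j,\qquad \sum_{j\le M}\hat\lambda_j\le C\log^2N\sum_{j\le M}\lambda_j\quad\text{for all }M. \tag{10}$$

*In particular, every unitarily invariant norm of $\Sigma$ is estimated within a factor $C\log^2N$.*

**Proof** See Appendix.

The memory does not grow with $M$, although the subspace being evaluated would take about $NM$ numbers to describe.

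### 4.3 The Largest Eigenvalue

To estimate $\lambda_1$ alone, we need not store even one vector of length $N$. Each Hebbian neuron can work with its own random projection of the input. Independent projections between multiplications are also used in the multi-pass algorithm of Braverman et al. (2018). Here Theorem 3.2 removes the need for the extra passes.

**Theorem 4.3** *Let $R\ge C\log^2N$. There is a one-pass algorithm with memory $O((1+N/R^2)\log^3N)$, including its random seeds, which on every stream estimates $\lambda_1$ within a factor $R$ with probability at least $2/3$. If the inputs have integer entries bounded by $B$, each stored number needs $O(\log N\log(NTB))$ bits.*

*Conversely, for $1\le R\le\sqrt N$, every one-pass algorithm with this accuracy and success probability needs $\Omega(N/R^2)$ bits, even on streams of at most $2N$ coordinate vectors.*

**Proof** See Appendix.

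The lower bound is the known one for finding the largest frequency in a list of items (Chakrabarti, Khot & Sun, 2003). So in this range of $R$, and up to logarithms, an unknown eigenbasis costs no more memory than a known one.

## 5 The Principal Subspace and Its Information

We now look for directions as well as values. A large output does not immediately give one, because $|Ly|$ can be large while $|X^\top y|$ is small. The flow $dy/da=Ly$ is better suited to this purpose, since by (3)

$$\frac{d}{da}\ln|y|^2=\frac{|X^\top y|^2}{|y|^2}. \tag{11}$$

If the flow grew slowly, it would have a quadratic Lyapunov function in whose coordinates $L$ is small. That would contradict (9). The outputs of a cascade span a space containing good approximations to the flow, which gives the next lemma.

**Lemma 5.1** *There are absolute constants $C,c,\ell_0$ with the following property. Let $\ell\ge\max(\ell_0,\log_2N)$ be an integer, let $n=\lceil C\ell^4\rceil$, and let $\omega$ be a uniformly random unit vector. For every stream with $\lambda_1>0$, with probability at least $1-e^{-\ell}$, the span of $X\omega,LX\omega,\dots,L^nX\omega$ contains a vector $y\ne0$ with*

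$$|X^\top y|^2\ge c\,\ell^{-2}\lambda_1|y|^2 .$$

**Proof** See Appendix.

We subtract from the stream what can be reconstructed linearly from these outputs, pass the remainder to another cascade, and repeat. All stages run during the same pass.

**Theorem 5.2** *Let $1\le M<N$. There is a one-pass algorithm with memory $O(NM\log^7N)$ which, on every stream, returns in factored form a matrix $\hat\Sigma$ with $0\preceq\hat\Sigma\preceq\Sigma$. With probability at least $1-1/N$, its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ satisfy*

$$\|\Sigma-\hat\Sigma\|\le C\mu_{M+1}\log^2N. \tag{12}$$

*In that event, let the rows of $W$ be the first $M$ orthonormal eigenvectors of $\hat\Sigma$. For each $j\le M$, both the $j$th diagonal entry and the $j$th eigenvalue of $W\Sigma W^\top$ are at least $\lambda_j/(C\log^2N)$. If $\lambda_M>0$, and $I^*$ is the maximum of (2), then*

$$I(W)\ge I^*-M(\ln\ln N+C). \tag{13}$$

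**Proof** See Appendix.

The eigenvalue on the right of (12) belongs to the estimate, and this is what makes the theorem useful without a gap. A bound of the form $\alpha\lambda_{M+1}$ would be met by $\hat\Sigma=0$ whenever $\lambda_1\le\alpha\lambda_{M+1}$, whereas (12) forces $\hat\Sigma$ to find large eigenvalues whenever they exist.

When there is a gap, the subspace itself is recovered. Let $P=W^\top W$, and let $P^*$ project onto the principal subspace. Then $\Sigma\succeq\lambda_MP^*$ and (12) give $\|(I_N-P)P^*\|^2\le C(\lambda_{M+1}/\lambda_M)\log^2N$.

## 6 An Illustrative Example

Let $u$ be a unit vector, and consider two streams with $\Sigma=uu^\top$.

In the first, $u$ is presented once. Then $L$ is the number $1/2$, and each neuron has gain $1/2$.

In the second, $T^{-1/2}u$ is presented $T$ times. Every entry of $L$ on or below the diagonal lies between $0$ and $1/T$. The row and column sums of $L^n$ are therefore at most $T^{-n}\binom{T+n-1}{n}$, so

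$$\limsup_{T\to\infty}\|L^n\|\le\frac1{n!}\le\Big(\frac en\Big)^n .$$

Each neuron has to wait for its predecessor, and in effect uses only a fraction $1/n$ of the stream. Hence the factor $n$ in (9) cannot be removed.

Positivity in (3) is also essential. A matrix $K$ whose only nonzero entry is below the diagonal has $K^2=0$, however large $K+K^\top$ may be. Positivity is lost when inputs can be deleted. Linear sketches must cope with deletions, which explains how a cascade can avoid their lower bounds.

## 7 Conclusions

Hebbian neurons multiply by the triangular part of the Gram matrix of their inputs. We have shown that the powers of this triangular part remain large whenever the covariance matrix is large, regardless of the order of presentation. This gives constant-factor estimates of every fixed Schatten norm with $q>1$ in nearly linear memory. It determines, up to logarithms, the memory needed to estimate $\lambda_1$ within any factor $R\ge C\log^2N$. It also gives an information guarantee for PCA that needs neither stationarity nor a gap.

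We have not shown that the factors $\log^2N$, or the memory in Theorem 4.1, are optimal, and our constants are far from practical. Only Theorem 4.3 includes a bound on precision. The method does not cover $q<1$, and in particular it leaves open the nuclear norm of $X$.

## A Appendix: Proofs of Theorems

### A.1 Preliminaries

We use the standard singular value inequalities of Weyl, Hölder and Ky Fan freely (Bhatia, 1997). Singular values and eigenvalues beyond the size of a matrix are zero. We write $V=\operatorname{Tr}\Sigma$ and assume $V>0$, since the other case is trivial. Comparing entries gives $\|L\|_2\le\|XX^\top\|_2\le V$.

We need four further facts.

**P1** (Macaev's theorem; Gohberg & Krein, 1970, Chapter III). There is an absolute constant $C_1$ such that every real lower triangular matrix $K$, of any size, satisfies

$$\|K\|_q\le C_1\frac{q^2}{q-1}\|K+K^\top\|_q\qquad(1<q<\infty).$$

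**P2** (Laurent & Massart, 2000, Lemma 1). Let $Z$ be the average of $m$ independent copies of a positive semidefinite quadratic form in standard Gaussian variables. Then $\frac12\mathbb EZ\le Z\le2\mathbb EZ$ with probability at least $1-2e^{-m/16}$.

**P3** Let $\zeta$ be a polynomial of degree at most two in uniform, 8-wise independent signs, and let $\bar\zeta$ be the average of $r$ independent copies of it. For $0<\epsilon\le1$,

$$\Pr\big(|\bar\zeta|<\epsilon(\mathbb E\bar\zeta^2)^{1/2}\big)\le4\epsilon+54/\sqrt r .$$

To prove P3, we may assume $\operatorname{Var}\zeta>0$ and $\epsilon\le1/4$. Bonami's lemma (O'Donnell, 2014, Chapter 9) gives $\mathbb E(\zeta-\mathbb E\zeta)^4\le81(\operatorname{Var}\zeta)^2$, and these moments involve at most eight signs at a time. The normalized third absolute moment is therefore at most 27. By the Berry–Esseen theorem, the probability of any interval differs by at most $54/\sqrt r$ from its probability under the Gaussian law with the mean $a$ and variance $b^2$ of $\bar\zeta$.

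Our interval has length at most $2\sqrt2\,\epsilon\max(|a|,b)$. If $|a|\le b$, the Gaussian density is at most $1/b$. If $|a|>b$, the interval is at distance at least $|a|/2$ from $a$, and the density on it is at most $(2\pi)^{-1/2}b^{-1}e^{-a^2/8b^2}\le1/|a|$. In both cases the Gaussian probability is at most $4\epsilon$.

**P4** (Chakrabarti, Khot & Sun, 2003). Suppose $k$ players hold subsets of $\{1,\dots,N\}$. The subsets are either pairwise disjoint, or share one element and are otherwise disjoint. A randomized protocol in which the players speak once each, in order, needs $\Omega(N/k)$ bits in total to distinguish these cases with probability $2/3$.

### A.2 Proof of Lemma 2.1

The first inequality follows from P1 and (3).

For the second, write $XX^\top=G_1+G_2$, where $G_1$ carries the $k$ largest eigenvalues and $G_2$ the rest. Write $L=L_1+L_2$, where $L_i$ is lower triangular and $L_i+L_i^\top=G_i$. Taking $q=1+1/\log_2N$ in P1 gives

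$$\sum_{j\le k}s_j(L_1)\le k^{1-1/q}\|L_1\|_q\le C\log N\,\operatorname{Tr}G_1 .$$

Taking $q=\log_2N$ gives $\|L_2\|\le CqN^{1/q}\lambda_{k+1}\le C\lambda_{k+1}\log N$. Since $k\lambda_{k+1}\le\operatorname{Tr}G_1$, the triangle inequality for the sum of the $k$ largest singular values completes the proof. **QED.**

### A.3 Proof of Lemma 3.1

Put $S=(I_T+\eta L)^{-1}=I_T-F$. The symmetric part of $I_T+\eta L$ is at least $I_T$, so $S$ exists and $\|S\|\le1$. Since $F=\eta SL$,

$$I_T-FF^\top=S\big[(I_T+\eta L)(I_T+\eta L)^\top-\eta^2LL^\top\big]S^\top=S(I_T+\eta XX^\top)S^\top\succeq\eta SXX^\top S^\top .$$

This is (7), and it implies $\|F\|\le1$.

Now let $v_i=(F^\top)^iv$. Then $X^\top(v-v_n)=\sum_{i<n}X^\top S^\top v_i$. By the Cauchy–Schwarz inequality and (7),

$$|X^\top(v-v_n)|^2\le\frac n\eta\sum_{i<n}\big(|v_i|^2-|v_{i+1}|^2\big)\le\frac n\eta|v|^2 .$$

As $X^\top(v-v_n)=(X-F^nX)^\top v$, the lemma follows. **QED.**

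### A.4 Proof of Theorem 3.2

Suppose $\lambda_j\ge4n/\eta$. Let $v$ lie in the span of the first $j$ eigenvectors of $\Sigma$, and put $y=Xv$. These vectors $y$ form a $j$-dimensional space, and $|y|\ge\sqrt{\lambda_j}\,|v|$. By Lemma 3.1,

$$|F^ny|\ge|y|-\sqrt{n/\eta}\,|v|\ge\tfrac12|y| .$$

The minimax principle gives (8).

Since $F^n=\eta^nS^nL^n$ and $\|S\|\le1$, we have $s_j(F^n)\le\eta^ns_j(L^n)$. For $\lambda_j>0$, the choice $\eta=4n/\lambda_j$ gives (9). For $\lambda_j=0$, (9) is trivial. **QED.**

### A.5 Proof of Theorem 4.1

*The bank of cascades.* Fix a depth $n$ and a number of copies $m$. Keep the running sum $V_t=\sum_{s\le t}|x_s|^2$. A threshold $\theta=2^i$, with $i\in\mathbb Z$, is *active* at time $t$ if

$$\theta<V_t\le20nN\theta .$$

When a threshold becomes active, start $m$ cascades (5) of depth $n$, with zero weights and $\eta=1/\theta$. Teach each by its own independent standard Gaussian noise, and accumulate its squared output. Discard the cascades when the threshold ceases to be active. At most $1+\log_2(20nN)$ thresholds are active at once, so the memory is $O(mnN\log(nN))$.

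From now on, $\theta$ ranges over the thresholds active at time $T$. The cascades for $\theta$ have seen the whole stream except for a prefix whose covariance has trace at most $\theta$. Let $F_\theta$ be the matrix (6) for the part they have seen. Their average output energy $\hat\nu(\theta)$ has expectation $\nu(\theta)=\|F_\theta^n\|_2^2$. We claim that

$$\tfrac14\#\{j:\lambda_j\ge5n\theta\}\le\nu(\theta)\le\sum_j\min\big(1,s_j(L)/\theta\big)^{2n}. \tag{14}$$

Removing the prefix lowers each eigenvalue by at most $\theta$, so the left inequality follows from (8). For the right inequality, the triangular matrix of the remaining stream is a submatrix of $L$. The bounds $\|F\|\le1$ and $\|S\|\le1$ then give $s_j(F_\theta)\le\min(1,s_j(L)/\theta)$, and Hölder's inequality gives $\|F_\theta^n\|_2\le\|F_\theta\|_{2n}^n$.

We also note that if $\lambda_j\ge V/2N$, there is an active threshold with

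$$\lambda_j/10n<\theta\le\lambda_j/5n. \tag{15}$$

*The estimate.* Take $n=\lceil(q+1)/2\rceil$ and $m=\lceil16\ln(2/\delta)\rceil$, and put

$$Z=\sum_\theta\theta^q\hat\nu(\theta).$$

Since $q\ge1$ and $2n-q\ge1$, summing two geometric series gives $\sum_\theta\theta^q\min(1,s/\theta)^{2n}\le4s^q$ for every $s\ge0$. Hence $\mathbb EZ\le4\|L\|_q^q$.

The eigenvalues below $V/2N$ contribute at most $2^{-q}N(V/N)^q\le\frac12\|\Sigma\|_q^q$ to $\|\Sigma\|_q^q$. Applying (14) and (15) to the others gives

$$\mathbb EZ\ge\tfrac18(10n)^{-q}\|\Sigma\|_q^q .$$

By P2, with probability at least $1-\delta$,

$$\|\Sigma\|_q\le10n(16Z)^{1/q}\le1280\,n\|L\|_q .$$

By Lemma 2.1, the middle expression is the required estimate. **QED.**

### A.6 Proof of Theorem 4.2

Use the same bank with $n=2\lceil\log_2N\rceil+12$ and $m=\lceil C\log N\rceil$. By P2 and a union bound, with probability at least $1-1/N$ every $\hat\nu(\theta)$ lies between $\nu(\theta)/2$ and $2\nu(\theta)$. Assume that this holds.

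Let $\theta_j$ be the largest active threshold with $\hat\nu(\theta)\ge j/8$, or zero if there is none. Return

$$\hat\lambda_j=\max(10n\theta_j,\,V/N).$$

If $\lambda_j>V/N$, the threshold in (15) has $\hat\nu(\theta)\ge j/8$ by (14). So $\hat\lambda_j\ge\lambda_j$ in all cases.

For the upper bound, split the sum in (14) at $s_i(L)=\theta/2$:

$$\nu(\theta)\le\#\{i:s_i(L)>\theta/2\}+4^{1-n}\|L\|_2^2/\theta^2 .$$

As $\|L\|_2\le V\le20nN\theta$, our choice of $n$ makes the last term at most $1/32$. If $\theta_j>0$, then $\nu(\theta_j)\ge j/16$, so at least $j/32$ singular values of $L$ exceed $\theta_j/2$. Thus $\theta_j\le2s_{\lceil j/32\rceil}(L)$, and

$$\sum_{j\le M}\hat\lambda_j\le640\,n\sum_{j\le M}s_j(L)+MV/N .$$

Lemma 2.1 and the inequality $MV/N\le\sum_{j\le M}\lambda_j$ give (10). The last assertion follows from Ky Fan's dominance theorem, applied to the diagonal matrix with entries $\hat\lambda_j$. **QED.**

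### A.7 Proof of Theorem 4.3

*The algorithm.* Let $n=\lceil\log_2N\rceil$ and $r=\lceil C(1+N/R^2)\log^2N\rceil$. For each neuron $l=1,\dots,n$, draw sign vectors $\xi_{l1},\dots,\xi_{lr}\in\{\pm1\}^N$. The vectors are mutually independent. The entries of each are uniform and 8-wise independent, so each is generated by a seed of $O(\log N)$ bits.

Neuron $l$ follows (4), with $x_t$ replaced by

$$r^{-1/2}(\xi_{l1}^\top x_t,\dots,\xi_{lr}^\top x_t)\in\mathbb R^r .$$

Let $L_l$ be the triangular matrix of these vectors, so that the outputs satisfy $y^{(l)}=L_ly^{(l-1)}$. The initial teaching signal $y^{(0)}_t$ is $r^{-1/2}$ times a sum of $r$ fresh independent signs. The estimate will be a fixed multiple of $n|y^{(n)}|^{1/n}$. The memory is $O(nr)$.

*Upper bound on the output.* For fixed $y$, put $w_t=\sum_{s<t}y_sx_s+\frac12y_tx_t$. Then

$$(L_ly)_t=\frac1r\sum_{i=1}^r(\xi_{li}^\top x_t)(\xi_{li}^\top w_t). \tag{16}$$

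This has mean $(Ly)_t$ and variance at most $2|x_t|^2|w_t|^2/r$. Also $|w_t|^2\le\lambda_1|y|^2$. By Lemma 2.1,

$$\mathbb E|L_ly|^2\le\big(\|L\|^2+2\lambda_1V/r\big)|y|^2\le\Gamma^2|y|^2,\qquad\Gamma=C\lambda_1\big(\log N+\sqrt{N/r}\big)\ge\lambda_1 .$$

We treat the first neuron separately, to avoid any dependence on $T$. The signal $y^{(0)}$ has identity covariance, so $\mathbb E|Ly^{(0)}|^2\le V^2$ and $\mathbb E|w_t|^2\le V$. Hence $\mathbb E|y^{(1)}|^2\le3V^2\le3N^2\Gamma^2$, and therefore $\mathbb E|y^{(n)}|^2\le3N^2\Gamma^{2n}$. By Markov's inequality, with probability at least $0.9$,

$$|y^{(n)}|^{1/n}\le5\Gamma. \tag{17}$$

*Lower bound on the output.* Choose a unit vector $v$ with $|(L^n)^\top v|=\|L^n\|$. Put

$$z_{-1}=\|L^n\|,\qquad z_l=v^\top L^{n-l}y^{(l)}\quad(0\le l\le n).$$

For $l\ge1$, condition on $y^{(0)}$ and on the projections of the earlier neurons. By (16), $z_l$ is then an average of the kind covered by P3, with mean $z_{l-1}$. Also $z_0$ is such an average, with second moment $z_{-1}^2$. So for all $0\le l\le n$ and $0<\epsilon\le1$,

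$$\Pr(|z_l|<\epsilon|z_{l-1}|)\le4\epsilon+54/\sqrt r. \tag{18}$$

The probability that $|z_l|<|z_{l-1}|/\sqrt r$ for some $l$ is at most $58(n+1)/\sqrt r$, which is at most $0.1$ by our choice of $r$.

Let $g_l$ be $\ln(|z_{l-1}|/|z_l|)$ clipped to the interval $[0,\frac12\ln r]$, with $g_l=0$ if $z_{l-1}=0$. Integrating (18) gives $\mathbb Eg_l\le4+27r^{-1/2}\ln r\le24$. Hence $\sum_lg_l\le240(n+1)$ with probability at least $0.9$. Outside these two exceptional events,

$$|y^{(n)}|\ge|z_n|\ge e^{-240(n+1)}\|L^n\|,$$

and (9) gives $|y^{(n)}|^{1/n}\ge c\lambda_1/n$.

Together with (17), this shows that with probability at least $0.7$ the number $c^{-1}n|y^{(n)}|^{1/n}$ is within a factor $C\log N(\log N+\sqrt{N/r})$ of $\lambda_1$. That factor is at most $R$ when the constants in the hypothesis and in the definition of $r$ are large enough.

*Precision.* For integer inputs, all signals and weights become integers after multiplication by known powers of $2$ and $\sqrt r$. Their magnitudes grow by at most a polynomial in $NTBr$ from one neuron to the next. So $O(n\log(NTB))$ bits represent each of them exactly.

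*The converse.* Take $k=\lfloor R\rfloor+1$ players as in P4. Each presents the coordinate vectors indexed by its set, and passes the memory to the next. The stream has length at most $N+k-1\le2N$. In the two cases we have $\lambda_1\le1$ and $\lambda_1=k>R$, so the estimate distinguishes them. Since at most $k$ memory states are sent, the memory must hold $\Omega(N/k^2)$ bits. **QED.**

### A.8 Proof of Lemma 5.1

Put $\tau=\lambda_1/(C_0\ell^2)$ and $h=8\ell/\tau$, where $C_0\ge1$ is an absolute constant to be chosen. By (11), $|e^{aL}y|$ is nondecreasing in $a$ for every $y$.

*The flow grows.* We show that $\|e^{hL}\|>e^{8\ell}$. Suppose not, and define

$$Q=\frac1h\int_0^he^{-2\tau a}\,e^{aL^\top}e^{aL}\,da .$$

Monotonicity gives $e^{-16\ell}I_T\preceq Q\preceq e^{16\ell}I_T$. Integrating the derivative of the integrand gives

$$L^\top Q+QL-2\tau Q=h^{-1}\big(e^{-16\ell}e^{hL^\top}e^{hL}-I_T\big)\preceq0 .$$

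On the other hand, $L^\top Q+QL\succeq0$, because it is a positively weighted integral of the matrices $e^{aL^\top}XX^\top e^{aL}$.

Cholesky factorization in reversed order gives $Q=U^\top U$ with $U$ lower triangular. Then $K=ULU^{-1}$ is lower triangular, and

$$0\preceq K+K^\top\preceq2\tau I_T,\qquad\operatorname{Tr}(K+K^\top)=V,\qquad\|U\|\,\|U^{-1}\|\le e^{16\ell}.$$

Since $V\le NC_0\ell^2\tau$ and $\ell\ge\log_2N\ge2$,

$$\|K+K^\top\|_\ell\le2\tau(NC_0\ell^2)^{1/\ell}\le12\sqrt{C_0}\,\tau .$$

By P1, $\|K\|\le24C_1\sqrt{C_0}\,\ell\tau$. But (9) gives

$$\tfrac12(\lambda_1/4\ell)^\ell\le\|L^\ell\|\le e^{16\ell}\|K\|^\ell .$$

Taking roots, we get $\lambda_1\le192e^{16}C_1\lambda_1/\sqrt{C_0}$. We fix $C_0$ large enough to make this a contradiction.

*A random start suffices.* From the identity $e^{hL}e^{hL^\top}=I_T+\int_0^he^{aL}XX^\top e^{aL^\top}da$ and monotonicity, we get

$$\|e^{hL}X\|^2\ge(e^{16\ell}-1)/h .$$

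Let $v$ be a leading right singular vector of $e^{hL}X$. The density of $v^\top\omega$ is at most $\sqrt N/2$, so $|v^\top\omega|\ge e^{-2\ell}$ with probability at least $1-e^{-\ell}$. In that event, the curve $y(a)=e^{aL}X\omega$ satisfies

$$\frac{|y(h)|^2}{|y(0)|^2}\ge\frac{e^{-4\ell}(e^{16\ell}-1)}{8C_0\ell^3}\ge e^{8\ell},$$

provided $\ell\ge\ell_0$. Here we used $|y(0)|^2\le\lambda_1$. By (11) and the mean value theorem, some $a\in[0,h]$ satisfies $|X^\top y(a)|^2\ge\tau|y(a)|^2$.

*A finite cascade suffices.* Lemma 2.1 gives $h\|L\|\le C\ell^4$. Choose $n=O(\ell^4)$ so that $n\ge6h\|L\|$ and $2^{-n}\le\frac1{10}\sqrt{\tau/\lambda_1}$. Let $y$ be the Taylor polynomial of degree $n$ for $y(a)$, which lies in the stated span. Since $k!\ge(k/e)^k$,

$$|y-y(a)|\le\sum_{k>n}2^{-k}|y(0)|\le2^{-n}|y(a)| .$$

Hence $|X^\top y|\ge0.9\sqrt\tau\,|y(a)|$ and $|y|\le1.1|y(a)|$. It follows that $y\ne0$ and $|X^\top y|^2\ge\frac12\tau|y|^2$. **QED.**

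### A.9 Proof of Theorem 5.2

If $2M\ge N$ we store $\Sigma$, so assume $2M<N$. The algorithm is a series of stages. Each keeps a positive semidefinite part of the covariance it receives, and immediately emits a stream whose covariance is the remainder. Let $E_j$ be the covariance emitted by stage $j$.

*Stage 0.* This is Frequent Directions, with the discarded part passed on. Keep a matrix $D\succeq0$ of rank at most $2M$, initially zero. On input $x_t$, let $d_t$ be the $(2M+1)$st eigenvalue of $D+x_tx_t^\top$, and let $v_1,\dots,v_{2M+1}$ be its leading orthonormal eigenvectors. Emit the vectors $\sqrt{d_t}\,v_i$, and replace $D$ by $D+x_tx_t^\top-d_t\sum_iv_iv_i^\top$.

With $\rho=\sum_td_t$, we have $\|E_0\|\le\rho$ and $E_0\preceq\Sigma$. Therefore

$$(2M+1)\rho=\operatorname{Tr}E_0\le M\rho+N\lambda_{M+1},$$

which gives

$$\|E_0\|\le N\lambda_{M+1}/M. \tag{19}$$

*Stages $1,\dots,J$.* Consider one of these stages, and for this paragraph let $X$ denote its incoming stream. It draws a fresh $\omega$ and runs the Hebbian cascade of Lemma 5.1. This produces, row by row, the matrix $Y=[X\omega,\ LX\omega,\ \dots,\ L^nX\omega]$.

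The stage performs recursive least squares by orthogonal transformations (Gentleman & Kung, 1981). It keeps an array $[A\ \ H]$ with $n+1$ rows, where $A$ is square, initially zero. It appends each new row of $[Y\ \ X]$, and applies an orthogonal transformation to the $n+2$ rows so that the last row vanishes in its first $n+1$ columns. The rest of that row is emitted, and the row is removed.

Inner products between columns are preserved. So if $X'$ is the emitted stream,

$$X^\top X=H^\top H+X'^\top X',\qquad Y^\top Y=A^\top A,\qquad X^\top Y=H^\top A .$$

For any $y=Yb$ we then have $|X^\top y|=|H^\top Ab|\le\|H\|\,|y|$. The incoming stream is independent of $\omega$. By Lemma 5.1, stage $j$ therefore satisfies

$$\|H_j\|^2\ge\beta\|E_{j-1}\|,\qquad\beta=c\,\ell^{-2}\le1, \tag{20}$$

with probability at least $1-e^{-\ell}$.

Take $J=2+\lceil(2M/\beta)\ln(4N/\beta)\rceil=O(M\ell^3)$, with $\ell=\lceil C\log N\rceil$ large enough that $Je^{-\ell}\le1/N$. Each stage uses memory $O(n(n+N))=O(N\log^4N)$, so the total is $O(NM\log^7N)$. Return

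$$\hat\Sigma=D+\sum_{j=1}^JH_j^\top H_j=\Sigma-E_J .$$

*The error.* Assume (20) for all $j$, and put $\Delta=\|E_J\|$ and $\mu=\mu_{M+1}$. Suppose, for a contradiction, that $\Delta>2\mu/\beta$.

Let $P$ project onto the first $M$ eigenvectors of $\hat\Sigma$, and put $e_j=\operatorname{Tr}(PE_j)\ge0$. We have $\lambda_{M+1}\le\mu+\Delta\le2\Delta$, so (19) gives $e_0\le2N\Delta$. Since $H_j^\top H_j\preceq\hat\Sigma$,

$$\beta\|E_{j-1}\|\le\|H_jP\|^2+\|H_j(I_N-P)\|^2\le(e_{j-1}-e_j)+\mu .$$

Using $\mu<\beta\Delta/2\le\beta\|E_{j-1}\|/2$, we find

$$e_{j-1}-e_j\ge\tfrac12\beta\|E_{j-1}\|\ge\tfrac12\beta\max(\Delta,\ e_{j-1}/M).$$

It follows that

$$\tfrac12\beta\Delta\le e_{J-1}\le2N\Delta\,e^{-\beta(J-1)/2M}<\tfrac12\beta\Delta,$$

which is impossible. This proves (12).

For $j\le M$ we now have $\lambda_j\le\mu_j+\Delta\le C\mu_j\log^2N$. Also

$$W\Sigma W^\top\succeq W\hat\Sigma W^\top=\operatorname{diag}(\mu_1,\dots,\mu_M).$$

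This gives the bounds on the diagonal entries and the eigenvalues. Since $I^*=\frac12\sum_{j\le M}\ln(\lambda_j/\sigma^2)$, taking determinants gives (13). **QED.**

## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$, $M$, $T$ | Numbers of input components, outputs and time steps |
| $X$, $\Sigma$, $V$ | Matrix of inputs, its covariance $X^\top X$, and $\operatorname{Tr}\Sigma$ |
| $\lambda_j$, $\mu_j$ | Eigenvalues of $\Sigma$ and of the estimate $\hat\Sigma$ |
| $s_j(A)$ | $j$th singular value of $A$ |
| $I_N$, $I_T$ | Identity matrices |
| $L$, $F$ | Matrices applied by a Hebbian and an error-correcting neuron |
| $n$, $\eta$, $\theta$ | Depth of a cascade, learning rate, and threshold $1/\eta$ |
| $R$ | Approximation factor for $\lambda_1$ |
| $I(W)$, $I^*$ | Mutual information and its maximum |
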